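\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\geq}{\geqslant}
\begin{document}
\large
\centerline{\Large A SHORT PROOF OF THE EIGENVECTOR EXPANSION}
\smallskip
\centerline{\Large BEHIND THE FFT-BASED IMPLEMENTATION}
\smallskip
\centerline{\Large OF HIGH ORDER FINITE ELEMENT METHOD}
\medskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of A.~Zlotnik and I.~Zlotnik on the eigenpairs of the $n$th order finite element method for the Dirichlet problem $-u''=\lambda u$ on a uniform mesh, and of their FFT-based formulas for expansion in the eigenvectors.
The eigenpairs are obtained from one known identity on the reference element, the spectral theorem for a symmetric pencil of order $n$, and a substitution.
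The proof works for every $n\geq 2$ and needs none of the assumptions on the element spectra that were earlier checked by computer.
All the eigenvalues turn out to be simple, so orthogonality and completeness require no calculation.
\end{abstract}

\smallskip\noindent\textbf{Key words.} High order finite element method, eigenvalue problem, Rellich identity, FFT, Poisson equation.

\medskip\noindent\textbf{AMS subject classifications.} 65F15, 65F05, 65N25, 65T50.

\section{Introduction}

We reprove the two theorems on which A.~Zlotnik and I.~Zlotnik \cite{ZZ16} base their fast direct Poisson solver for the $n$th order finite element method (FEM), $n\geq2$.
The main one, \cite[Theorem 2.3]{ZZ16}, describes all the eigenpairs of the 1D FEM Dirichlet problem on a uniform mesh.
Its companion, \cite[Theorem 2.4]{ZZ16}, reduces the expansion in the eigenvectors to fast Fourier transforms (FFTs).
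Both are stated there without proof, assuming that two eigenvalue problems on the reference element have simple spectra.
For related solvers, see \cite{BFK11,DFS15}.

The only earlier proof of these statements known to us is in \cite[Section 3]{ZZ17}.
It assumes in addition that the two spectra are disjoint, and the assumptions are verified by computer up to $n=21$.
That proof starts from an arbitrary eigenvector, goes through the cases in which elimination of the interior unknowns may degenerate, and expands the nodal values in sines.
It then counts the roots of a rational equation using a degree bound, and completes the proof of orthogonality by a separate lemma on mass products.

Our proof has none of these steps and no spectral assumptions.
We show that each $\lambda\geq0$ determines one polynomial solution on the element vanishing at its right end, up to a factor, and hence one number $\gamma(\lambda)$.
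This number is $\pm1$ at the $n-1$ interior eigenvalues, and it is $\theta$ at the $n$ eigenvalues of a symmetric definite pencil depending on $\theta\in(-1,1)$.
Taking $\theta=\cos(\pi k/K)$, where $K$ is the number of elements, we get $nK-1$ distinct eigenvalues in a space of dimension $nK-1$.

The ingredients are not new.
The Rellich-type identity \eqref{eq:rellich}, with the same test function, was used by Bernkopf, Sauter, Torres and Veit \cite[proof of Theorem 3.1]{BSTV23} for the discrete Helmholtz problem with Robin conditions; we repeat its short derivation.
The pencil is a real form of the matrix-valued symbol, which is a standard tool for FEM spectra, see \cite{EFS18} and the dispersion analysis in \cite{A04}.
Simplicity of the interior eigenvalues is known from \cite{CW08}, although we do not use that result.
The formulas to be proved are those of \cite{ZZ16}, and the routine deduction of the transforms from the eigenpairs is essentially that of \cite{ZZ17}.
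Our contribution is the proof of Theorem \ref{th:eig}.

\section{Eigenpairs and algorithms}

1. We begin with the discrete problem, keeping the notation of \cite{ZZ16}.
Fix $n\geq2$ and $K\geq2$.
Let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $e_0,\ldots,e_n$ be their Lagrange basis for the nodes $-1+2l/n$, $l=\overline{0,n}$ (that is, $l=0,\ldots,n$).
We identify $u\in\mathcal P_n$ with its vector of nodal values $(u(-1),p,u(1))$, where $p\in\mathbb R^{n-1}$.
The element stiffness and mass matrices $A$ and $C$ are defined by
\[
 Au\cdot v=\int_{-1}^1u'v'\,dx,\qquad Cu\cdot v=\int_{-1}^1uv\,dx,
\]
and we put $G(\lambda)=A-\lambda C$ and $[u,v]_\lambda=G(\lambda)u\cdot v$.

Let $\check u(x)=u(-x)$, and let $\check p=Pp$ be the vector $p$ with its entries reversed.
The even and odd parts of $p$ are $p_e=(p+\check p)/2$ and $p_o=(p-\check p)/2$.
The change of variable $x\mapsto-x$ gives
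\begin{equation}
 [\check u,v]_\lambda=[u,\check v]_\lambda,\qquad \check e_0=e_n.
\label{eq:refl}
\end{equation}
Hence $G=G(\lambda)$ and $C$ have the block forms
\[
 G=\begin{pmatrix} g_0&g^T&g_n\\ g&\widetilde G&\check g\\ g_n&\check g^T&g_0\end{pmatrix},\qquad
 C=\begin{pmatrix} c_0&c^T&c_n\\ c&\widetilde C&\check c\\ c_n&\check c^T&c_0\end{pmatrix},
\]
where $\widetilde G=\widetilde A-\lambda\widetilde C$, and the symmetric positive definite matrices $\widetilde A,\widetilde C$ of order $n-1$ commute with $P$.
We also need the spaces
\[
 \mathcal V=\{u\in\mathcal P_n:\ u(1)=0\},\qquad \mathcal V_0=\{u\in\mathcal P_n:\ u(\pm1)=0\}.
\]

Now divide $[0,X]$ into $K$ elements of length $h=X/K$.
A FEM function vanishing at $0$ and $X$ is given by its values $v_j\in\mathbb R$ at the mesh nodes, with $v_0=v_K=0$, and $v_{j-1/2}\in\mathbb R^{n-1}$ inside the elements, $j=\overline{1,K}$.
These collections form a space $S_K^{(n)}$ of dimension $nK-1$, with the Euclidean inner product $(\cdot,\cdot)$.
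Write $v^{[j]}=(v_{j-1},v_{j-1/2},v_j)\in\mathcal P_n$ for the piece of $v$ on the $j$th element.
The global stiffness and mass operators are symmetric and positive definite, and are given by
\[
 (\mathcal Av,w)=\sum\nolimits_{j=1}^KAv^{[j]}\cdot w^{[j]},\qquad
 (\mathcal Cv,w)=\sum\nolimits_{j=1}^KCv^{[j]}\cdot w^{[j]}.
\]
The FEM for $-u''=\lambda u$, $u(0)=u(X)=0$, has the eigenvalues $4h^{-2}\lambda$, where
\begin{equation}
 \mathcal Av=\lambda\mathcal Cv,\qquad v\in S_K^{(n)},\ \ v\neq0.
\label{eq:glob}
\end{equation}
The rows of this system inside the elements and at the mesh nodes read
\begin{gather}
 [v^{[j]},z]_\lambda=0\ \ \text{for all}\ z\in\mathcal V_0,\quad j=\overline{1,K},
\label{eq:int}\\
 [v^{[j]},e_n]_\lambda+[v^{[j+1]},e_0]_\lambda=0,\quad j=\overline{1,K-1}.
\label{eq:node}
\end{gather}

Let $\{\lambda_0^{(l)},e^{(l)}\}_{l=1}^{n-1}$ be eigenpairs of the interior problem $\widetilde Ae=\lambda\widetilde Ce$ with $\widetilde Ce^{(l)}\cdot e^{(m)}=\delta_{lm}$.
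Its spectrum $\tilde S_n$ consists of positive numbers.
For $\lambda\in\mathbb C\setminus\tilde S_n$, consider the equation
\begin{equation}
 \hat g_0(\lambda)+\theta\hat g_n(\lambda)=0,\qquad
 \hat g_0:=g_0-g\cdot\widetilde G^{-1}g,\quad \hat g_n:=g_n-\check g\cdot\widetilde G^{-1}g,
\label{eq:theta}
\end{equation}
where the dot product is extended bilinearly.
Inserting $\widetilde G^{-1}=\sum_l(\lambda_0^{(l)}-\lambda)^{-1}e^{(l)}(e^{(l)})^T$ turns it into equation (5) of \cite{ZZ16}.

We call $\varphi\in\mathcal V$ a \textit{local solution} for $\lambda$ if
\begin{equation}
 [\varphi,z]_\lambda=0\ \ \text{for all}\ z\in\mathcal V_0.
\label{eq:loc}
\end{equation}
These are $n-1$ linear conditions on a space of dimension $n$, so a nonzero local solution always exists.

\begin{lemma}
\label{lem}
Let $\lambda\geq0$ and let $\varphi\neq0$ be a local solution for $\lambda$. Then $[\varphi,e_n]_\lambda\neq0$.
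Consequently $\varphi$ is unique up to a factor, and the number
\[
 \gamma(\lambda):=-[\varphi,e_0]_\lambda/[\varphi,e_n]_\lambda
\]
depends only on $\lambda$.
\end{lemma}

\begin{proof}
Take $v=(1+x)\varphi'\in\mathcal P_n$. Then
\[
 \varphi'v'-\lambda\varphi v=(\varphi')^2+\tfrac12(1+x)\bigl((\varphi')^2-\lambda\varphi^2\bigr)'.
\]
Integrating by parts and using $\varphi(1)=0$, we obtain
\begin{equation}
 [\varphi,v]_\lambda=\varphi'(1)^2+\frac12\int_{-1}^1\bigl((\varphi')^2+\lambda\varphi^2\bigr)\,dx>0.
\label{eq:rellich}
\end{equation}
Since $v-v(1)e_n\in\mathcal V_0$, the left-hand side equals $v(1)[\varphi,e_n]_\lambda$, so $[\varphi,e_n]_\lambda\neq0$.
Thus the linear functional $[\,\cdot\,,e_n]_\lambda$ is injective on the space of local solutions, and this space is one-dimensional.
\end{proof}

\smallskip
2. We can now prove the main theorem. Put $\theta_k=\cos\frac{\pi k}{K}$ and $t_{k,j}=\sin\frac{\pi kj}{K}$.

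\begin{theorem}
\label{th:eig}
For any $n\geq2$ and $K\geq2$, the following holds.

1. For each $k=\overline{1,K-1}$, equation \eqref{eq:theta} with $\theta=\theta_k$ has exactly $n$ distinct solutions $\lambda_k^{(1)},\ldots,\lambda_k^{(n)}$ in $\mathbb C\setminus\tilde S_n$, all real and positive.
These numbers and $\lambda_0^{(1)},\ldots,\lambda_0^{(n-1)}$ are pairwise distinct and make up the spectrum of problem \eqref{eq:glob}.

2. For $l=\overline{1,n-1}$, the vector $e^{(l)}$ is even or odd, and $\lambda_0^{(l)}$ has the eigenvector
\[
 s_{0,j}^{(l)}=0,\ \ j=\overline{0,K},\qquad s_{0,j-1/2}^{(l)}=(-P)^{j-1}e^{(l)},\ \ j=\overline{1,K}.
\]

3. For $k=\overline{1,K-1}$ and $l=\overline{1,n}$, the system $\widetilde G(\lambda_k^{(l)})p_k^{(l)}=-g(\lambda_k^{(l)})$ is nonsingular, and $\lambda_k^{(l)}$ has the eigenvector
\[
 s_{k,j}^{(l)}=t_{k,j},\ \ j=\overline{0,K},\qquad
 s_{k,j-1/2}^{(l)}=t_{k,j-1}p_k^{(l)}+t_{k,j}\check p_k^{(l)},\ \ j=\overline{1,K}.
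\]

4. These eigenvectors form a $\mathcal C$-orthogonal basis of $S_K^{(n)}$. In particular, each $w\in S_K^{(n)}$ has a unique expansion
\begin{equation}
 w=\sum\nolimits_{l=1}^{n-1}w_{0l}s_0^{(l)}+\sum\nolimits_{k=1}^{K-1}\sum\nolimits_{l=1}^nw_{kl}s_k^{(l)}.
\label{eq:exp}
\end{equation}
\end{theorem}

\begin{proof}
(a) \textit{The interior eigenvalues.}
Let $\lambda=\lambda_0^{(l)}$.
For any interior eigenvector $e$ belonging to $\lambda$, both $(0,e,0)$ and $(0,\check e,0)$ are local solutions.
By Lemma \ref{lem}, $\lambda$ is therefore simple, and $\varphi=(0,e^{(l)},0)$ satisfies $\check\varphi=\varepsilon\varphi$ with $\varepsilon=\pm1$.
Then \eqref{eq:refl} gives $[\varphi,e_0]_\lambda=\varepsilon[\varphi,e_n]_\lambda$.
Hence $|\gamma(\lambda)|=1$, and the pieces $(-\varepsilon)^{j-1}\varphi$ of $s_0^{(l)}$ satisfy \eqref{eq:int} and \eqref{eq:node}.
This proves Item 2.

(b) \textit{The roots of \eqref{eq:theta}.}
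Let $|\theta|<1$. Consider the eigenvalue problem of order $n$
\begin{equation}
 [\varphi+\theta\check\varphi,v]_\lambda=0\ \ \text{for all}\ v\in\mathcal V,\qquad \varphi\in\mathcal V,\ \ \varphi\neq0.
\label{eq:pencil}
\end{equation}
The forms $A(u+\theta\check u)\cdot v$ and $C(u+\theta\check u)\cdot v$ are symmetric by \eqref{eq:refl}.
They are positive definite on $\mathcal V$, since $|A\check u\cdot u|\leqslant Au\cdot u$ and $|C\check u\cdot u|\leqslant Cu\cdot u$ by the Cauchy--Schwarz inequality.
So \eqref{eq:pencil} has $n$ independent eigenfunctions, and all its eigenvalues in $\mathbb C$ are real and positive.

For $z\in\mathcal V_0$ we have $[\varphi+\theta\check\varphi,z]_\lambda=[\varphi,z+\theta\check z]_\lambda$, and $z\mapsto z+\theta\check z$ is a bijection of $\mathcal V_0$.
As $\mathcal V$ is spanned by $\mathcal V_0$ and $e_0$, problem \eqref{eq:pencil} says exactly that
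\begin{equation}
 \varphi\ \text{is a nonzero local solution for}\ \lambda\quad\text{and}\quad[\varphi,e_0]_\lambda+\theta[\varphi,e_n]_\lambda=0.
\label{eq:split}
\end{equation}
By Lemma \ref{lem}, its $n$ eigenvalues are thus distinct and satisfy $\gamma(\lambda)=\theta$. By (a), none of them lies in $\tilde S_n$.
Finally, for any $\lambda\in\mathbb C\setminus\tilde S_n$ the local solutions are the multiples of
\begin{equation}
 \varphi=(1,-\widetilde G^{-1}g,0),\qquad\text{and}\quad [\varphi,e_0]_\lambda=\hat g_0,\quad [\varphi,e_n]_\lambda=\hat g_n.
\label{eq:phi}
\end{equation}
Comparing with \eqref{eq:split}, we see that the $n$ eigenvalues are precisely the solutions of \eqref{eq:theta}.

(c) \textit{Substitution.}
Let $k\geq1$ and $\lambda=\lambda_k^{(l)}$, and take $\varphi=(1,p_k^{(l)},0)$ as in \eqref{eq:phi}.
The vector $s_k^{(l)}$ is nonzero, and its pieces are $t_{k,j-1}\varphi+t_{k,j}\check\varphi$.
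They satisfy \eqref{eq:int} by \eqref{eq:loc} and \eqref{eq:refl}.
The left-hand side of \eqref{eq:node} equals
\[
 (t_{k,j-1}+t_{k,j+1})\hat g_n+2t_{k,j}\hat g_0=2t_{k,j}(\theta_k\hat g_n+\hat g_0)=0.
\]
This proves Item 3.

(d) \textit{Counting.}
The function $\gamma$ equals $\pm1$ at $\lambda_0^{(l)}$ and $\theta_k$ at $\lambda_k^{(l)}$, so eigenvalues with different $k$ are different.
We have found $n-1+n(K-1)=\dim S_K^{(n)}$ distinct eigenvalues of the symmetric definite problem \eqref{eq:glob}.
They exhaust its spectrum, and their eigenvectors form a $\mathcal C$-orthogonal basis. Items 1 and 4 follow.
\end{proof}

We add three remarks.
(1) By Lemma \ref{lem}, $\hat g_n\neq0$ at the roots, so \eqref{eq:theta} with $\theta=\theta_k$ is equivalent to the quotient form $-\hat g_0/\hat g_n=\theta_k$ also given in \cite{ZZ16}.
(2) The hypothesis of \cite{ZZ16} always holds. The interior eigenvalues are simple by (a), and a multiple eigenvalue of $Au=\lambda Cu$ would have an eigenvector in $\mathcal V$, contrary to Lemma \ref{lem}.
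(3) The numbers $\lambda_k^{(l)}$ and the vectors $p_k^{(l)}$ can be found together from the symmetric problem \eqref{eq:pencil}, by normalizing $\varphi(-1)=1$.

\smallskip
3. It remains to pass between $w$ and its coefficients in \eqref{eq:exp}.
In the terminology of \cite{ZZ16}, finding the coefficients is the \textit{direct $F_n$-transform}, and recovering $w$ is the \textit{inverse} one.
Put $\|v\|_{\mathcal C}^2=(\mathcal Cv,v)$. Below, DST and DCT denote the discrete sine and cosine transforms of \cite{BRY07}.

\begin{theorem}
\label{th:fft}
Let $n\geq2$ and $K\geq2$.

1. With $d_k=\sum_{l=1}^nw_{kl}p_k^{(l)}$, the inverse $F_n$-transform is given by
\begin{align*}
 w_j&=\sum_{k=1}^{K-1}\Big(\sum_{l=1}^nw_{kl}\Big)t_{k,j},\quad j=\overline{1,K-1},\\
 w_{j-1/2}&=(-P)^{j-1}\sum_{l=1}^{n-1}w_{0l}e^{(l)}
 +2\sum_{k=1}^{K-1}d_{k,e}\cos\frac{\pi k}{2K}\sin\frac{\pi k(j-1/2)}{K}\\
 &\qquad-2\sum_{k=1}^{K-1}d_{k,o}\sin\frac{\pi k}{2K}\cos\frac{\pi k(j-1/2)}{K},\quad j=\overline{1,K}.
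\end{align*}
The sums over $k$ take one DST-I, $[n/2]$ DST-III and $[(n-1)/2]$ DCT-III, with $d_{K,e}:=0$ and $d_{0,o}:=0$.

2. The direct $F_n$-transform is given by $w_{kl}=(y,s_k^{(l)})/\|s_k^{(l)}\|_{\mathcal C}^2$, where $y=\mathcal Cw$. For $k=0$,
\[
 (y,s_0^{(l)})=\Big(\widetilde C\sum\nolimits_{j=1}^K(-P)^{j-1}w_{j-1/2}\Big)\cdot e^{(l)},\qquad \|s_0^{(l)}\|_{\mathcal C}^2=K.
\]
For $k=\overline{1,K-1}$, writing $p=p_k^{(l)}$,
\begin{gather*}
 (y,s_k^{(l)})=\sum_{j=1}^{K-1}y_jt_{k,j}
 +p_e\cdot\sum_{j=1}^{K-1}(y_{j+1/2}+y_{j-1/2})_e\,t_{k,j}
 +p_o\cdot\sum_{j=1}^{K-1}(y_{j+1/2}-y_{j-1/2})_o\,t_{k,j},\\
 \|s_k^{(l)}\|_{\mathcal C}^2=K\Big\{c_0+(\widetilde Cp+2c)\cdot p+\theta_k\big[c_n+(\widetilde Cp+2c)\cdot\check p\big]\Big\}.
\end{gather*}
These sums over $j$, for all $k$ and $l$ together, take $n$ DST-I.
\end{theorem}

\begin{proof}
Even and odd vectors in $\mathbb R^{n-1}$ have $[n/2]$ and $[(n-1)/2]$ independent entries, respectively.
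So the numbers of transforms can be read off from the formulas.

1. Insert the eigenvectors into \eqref{eq:exp}. The formula for $w_j$ is immediate. In $w_{j-1/2}$, the terms with a given $k\geq1$ add up to
\[
 t_{k,j-1}d_k+t_{k,j}\check d_k=(t_{k,j}+t_{k,j-1})d_{k,e}-(t_{k,j}-t_{k,j-1})d_{k,o},
\]
and it remains to write the sum and the difference of sines as products.

2. The formula for $w_{kl}$ follows from $\mathcal C$-orthogonality. For $s=s_0^{(l)}$ we have
\[
 (\mathcal Cw,s)=\sum\nolimits_{j=1}^K\big(w_{j-1}c+\widetilde Cw_{j-1/2}+w_j\check c\big)\cdot s_{j-1/2}.
\]
For $j=\overline{1,K-1}$, the coefficient of $w_j$ is $c\cdot(Ps_{j-1/2}+s_{j+1/2})=0$.
The remaining terms give the stated formula, because $P$ is symmetric and commutes with $\widetilde C$. Taking $w=s$ gives the norm.

For $k\geq1$, the coefficient of $t_{k,j}$ in $(y,s_k^{(l)})$ is $y_j+p\cdot y_{j+1/2}+\check p\cdot y_{j-1/2}$.
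We insert $p=p_e+p_o$ and $\check p=p_e-p_o$ and use that even vectors are orthogonal to odd ones.
For the norm, recall that $\sum_{j=1}^{K-1}t_{k,j}^2=K/2$, whence
\[
 2\sum\nolimits_{j=1}^Kt_{k,j-1}t_{k,j}=\sum\nolimits_{j=1}^{K-1}t_{k,j}(t_{k,j-1}+t_{k,j+1})=K\theta_k.
\]
The pieces of $s_k^{(l)}$ are $t_{k,j-1}\varphi+t_{k,j}\check\varphi$ with $\varphi=(1,p,0)$. Therefore
$\|s_k^{(l)}\|_{\mathcal C}^2=K(C\varphi\cdot\varphi+\theta_kC\varphi\cdot\check\varphi)$, which is the stated expression by the block form of $C$.
\end{proof}

\smallskip
4. Once the eigenpairs are tabulated, each transform costs $O(nK\log K+n^2K)$ operations.
Algorithms (a) and (b) of \cite{ZZ16} solve the Dirichlet problem for $-\Delta u+\alpha u=f$ on a rectangular parallelepiped by applying these transforms one variable at a time.
Their assumption on the element spectra enters only through the two theorems above.
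It can therefore be dropped for elements of every order $n\geq2$.

\end{document}
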